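# Repulsive $g$-Priors Are Nearly Minimax at Every Design

Claude

*Autonomous unpublished manuscript*

## Abstract

The repulsive $g$-prior for regression mixtures is defined for every design matrix of full rank, but its guarantees exclude observations of high leverage. We ask how accurately a regression mixture can be estimated on an arbitrary design, and whether this prior reaches that accuracy. We determine the minimax squared Hellinger risk of every design, up to a power of $\log n$, through an explicit geometric functional of the hat matrix. With $p$ covariates, the hardest designs have risk $n^{-(p+1)/(2p+1)}$ up to logarithms. Designs with the same $X^\top X$ and the same leverages can have different polynomial rates. We then show that the posterior is within a factor of order $(\log n)^2$ of the minimax risk at every design. A sparser prior on the number of components reduces the factor to $\log n$. The proof rests on an inequality valid for all mixture kernels: the minimax risk controls, with an absolute constant, the number of components needed to approximate any mixture.

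**Key words**: leverage; minimax risk; posterior contraction; random coefficients

## 1 Introduction

A mixture of linear regressions lets the coefficient vector vary between subjects. When the mixing distribution is unrestricted, one can put a prior on the number of components (Miller and Harrison, 2018) and add a repulsive factor that discourages duplicates (Petralia et al., 2012; Xie and Xu, 2020). Hayashida and Sugasawa (2025) adapted this construction to regression. Their repulsive $g$-prior draws coefficients from the $g$-prior of Zellner (1986) and compares components through $X^\top X$.

This prior exists whenever $X^\top X$ is invertible, and its purpose is to adjust to the design. However, its nearly parametric contraction rate is proved for bounded covariates. The fixed-design theory in the revised version (Hayashida and Sugasawa, 2026) forces every leverage to be $O(1/n)$. This excludes heavy-tailed covariates, rare categories and outlying design points, and it is not evident that a prior which sees only $X^\top X$ can handle them. We therefore ask what accuracy a given design permits, and whether the posterior attains it on every design.

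We answer both questions up to logarithms, assuming only that the design has full rank. Theorem 2 shows that the minimax risk is $\kappa(X)/n$ up to logarithms, where $\kappa(X)$ measures the size of the segments joining the origin to the whitened design points. Theorem 4 shows that the posterior is within $O\{(\log n)^2\}$ of the minimax risk, with a power of the logarithm that does not depend on $p$. This remains true, up to an additive $1/n$ in the benchmark, if the competing estimator is told the support of the mixing distribution. The main tool is Theorem 3, which turns a bound on the minimax risk into a finite mixture approximation for an arbitrary kernel.

The closest earlier work is that of Jiang and Guntuboyina (2021). For known variance, they bound the risk of the nonparametric maximum likelihood estimator by order $(1+\max_i|x_i|)^p/n$, up to logarithms. For $p\ge2$, one leverage of order one makes this bound vacuous in our normalization. The Fourier and Radon structure of random coefficient models is classical (Beran et al., 1996), and covariate tails are known to affect estimation of a smooth coefficient density (Holzmann and Meister, 2020). Hellinger risks of mixtures have been studied through local entropy (Jia et al., 2023; Compton et al., 2026). We know of no earlier evaluation of the risk for every design. The usual analysis passes from finite approximation to a risk bound (Ghosal and van der Vaart, 2001; Ma et al., 2024), and Theorem 3 is a converse. Its nearest relative is the theorem of Li and Siegel (2024), who bound signed sparse approximation in Hilbert space by entropy numbers. Here the weights must be nonnegative and the distance is Hellinger.

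Section 2 describes the model and defines $\kappa(X)$. Section 3 states the general results, Section 4 applies them to specific designs, and Section 5 discusses what remains open. All proofs are in the Supplementary Material.

## 2 Repulsive $g$-Priors on General Designs

### 2.1 Model settings

Let $X=(x_1,\dots,x_n)^\top$ be a fixed $n\times p$ matrix. The responses $y_i$ are independent with densities $f_{F_0}(\cdot\mid x_i)$, where
$$
f_F(y\mid x)=\int\phi(y;x^\top\beta,s)\,dF(\beta,s)
$$
and $\phi(\cdot;m,s)$ is the normal density with mean $m$ and variance $s$. Variances lie in $S=[\underline s,\overline s]$, where $0<\underline s<\overline s<\infty$. We write $f_0=f_{F_0}$ and use the loss
$$
d_n^2(f,f')=\frac1n\sum_{i=1}^n\int\Big\{\sqrt{f(y\mid x_i)}-\sqrt{f'(y\mid x_i)}\Big\}^2dy .
$$

The prior $\Pi$ on $F=\sum_{k=1}^K\omega_k\delta_{(\beta_k,s_k)}$ takes $K$ to be zero-truncated Poisson with parameter $\lambda$. Given $K$, the weights are $\mathrm{Dirichlet}(\alpha,\dots,\alpha)$ and, independently, the atoms have density
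$$
\frac{h_K(\beta_1,\dots,\beta_K)}{Z_K}\prod_{k=1}^K\phi\{\beta_k;0,gs_k(X^\top X)^{-1}\}\,p_s(s_k),\qquad g=n .
$$
Here $Z_K$ is the normalizing constant, $h_1=1$, and
$$
h_K=\min_{k<k'}G\Big(\{(\beta_k-\beta_{k'})^\top A(\beta_k-\beta_{k'})\}^{\eta/2}\Big),\qquad G(t)=\frac t{g_0+t}.
$$
We allow any positive definite $A$, any $g_0\ge0$ and $\eta\in\{1,2\}$, all possibly depending on $X$. The first version of Hayashida and Sugasawa defines $h_K$ with $A=g(X^\top X)^{-1}$ and $\eta=2$. The revision uses $A=g^{-1}X^\top X$ and $\eta=1$. The value $g_0=0$ means $G\equiv1$, or no repulsion.

### 2.2 Effective dimension of a design

We use the coordinates in which the $g$-prior is spherical:
$$
z_i=(X^\top X/n)^{-1/2}x_i,\qquad b=(X^\top X/n)^{1/2}\beta .
$$
Then $x_i^\top\beta=z_i^\top b$, and $|b|$ is the root mean square of the fitted values. Also $\sum_iz_iz_i^\top=n\,\mathrm{Id}$, and $|z_i|^2/n\le1$ is the leverage of observation $i$. Put $r_i=1+|z_i|$.

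For an index set $I$, let $V(I)$ be the least number of closed unit balls that cover the union of segments $\bigcup_{i\in I}[0,z_i]$. The *effective dimension* of the design is
$$
\kappa(X)=\min\Big\{V(I_1)+\Big(\sum_{i\in I_2}r_i\Big)^{1/2}+|I_3|\Big\},\tag{1}
$$
where the minimum is over partitions of $\{1,\dots,n\}$ into three possibly empty sets. It lies in $[1,n]$. The Gram matrix of the $z_i$ is $n$ times the hat matrix, so $\kappa(X)$ depends only on the hat matrix.

To interpret (1), note that observation $i$ sees the Fourier transform of the coefficient distribution essentially along $[0,z_i]$. A finite mixture can serve that observation in three ways. It can match the transform on the segment, at a cost of about one component per unit ball. It can use $k$ randomly drawn components, with error about $r_i/k$. Or it can ignore the observation, with bounded error. These options give the three terms.

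## 3 Theoretical Properties

### 3.1 Assumptions

Let $\Theta_L=\{(\beta,s):|b|\le L,\ s\in S\}$, and let $\mathcal M(\Theta)$ be the set of probability measures on $\Theta$.

**A1.** The matrix $X$ has rank $p$.

**A2.** $F_0\in\mathcal M(\Theta_L)$, where $1\le L\le L_0\sqrt{\log n}$.

**A3.** The density $p_s$ is supported on $S$ and is at least $\underline p>0$ there. Moreover, $\alpha>0$ and $1/n\le\lambda\le\lambda_0$, where $\lambda_0\ge1$.

Assumption A1 is needed to define the prior, and it is our only condition on the design. The growing radius in A2 accommodates a sub-Gaussian $|b|$: for large $L_0$, conditioning on $\Theta_L$ changes the law of the sample by $O(n^{-2})$ in total variation. Assumption A3 includes the default $\lambda=1$ of Hayashida and Sugasawa (2026), as well as priors that become sparser with $n$, in the spirit of Ohn and Lin (2023).

Throughout, $n\ge n_0$, and the positive constants $c,C,n_0$ depend only on $(p,S,L_0,\underline p,\alpha,\lambda_0)$. They never depend on $X$, $A$ or $g_0$. For a nonempty compact $\Theta\subset\Theta_L$, define the minimax risk and the posterior risk by
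$$
R(X,\Theta)=\inf_{\hat f}\sup_{F_0\in\mathcal M(\Theta)}\mathbb E\,d_n^2(\hat f,f_0),\qquad
B(X,\Theta)=\sup_{F_0\in\mathcal M(\Theta)}\mathbb E\int d_n^2(f_F,f_0)\,d\Pi(F\mid y).
$$
By convexity, the posterior mean density has risk at most $B$. Hence $R\le B$.

### 3.2 Contraction rate

Write $|F|$ for the number of atoms of $F$, and put
$$
a(F_0)=\inf_{F\in\mathcal M(\Theta_L)}\{|F|+nd_n^2(f_F,f_0)\}\in[1,3n],\qquad
\ell_n(t)=\frac{(\log n)^2}{\log(2+t/\lambda)} .
$$

**Theorem 1.** *Under A1–A3, for every $t\in[a(F_0),3n]$,*
$$
\mathbb E\,\Pi\Big(nd_n^2(f_F,f_0)>Ct\ell_n(t)\ \text{ or }\ K>\frac{Ct\ell_n(t)}{\log n}\ \Big|\ y\Big)\le Ce^{-t},
$$
*and $\mathbb E\int nd_n^2(f_F,f_0)\,d\Pi(F\mid y)\le Ct\ell_n(t)$.*

Only Hellinger approximation is required. This matters on general designs, because a single observation of high leverage can contribute order $n$ to the Kullback–Leibler divergence from a mixture with few components.

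### 3.3 Minimax risk of a design

**Theorem 2.** *Under A1 and A2, $a(F_0)\le C\kappa(X)(\log n)^{p+1}$ and*
$$
c\,\frac{\kappa(X)}n\ \le\ R(X,\Theta_L)\ \le\ C\,\frac{\kappa(X)}n(\log n)^{p+2}.
$$
*The lower bound holds even if all components have the same known variance.*

Thus no estimator improves on the three devices behind (1). Together, Theorems 1 and 2 give
$$
B(X,\Theta_L)\le C\,\frac{\kappa(X)(\log n)^{p+3}}{n\log\log n}
$$
for every design. If all leverages are $O(1/n)$, then $\kappa(X)$ is bounded, and we recover the default rate in Theorem 3.3 of Hayashida and Sugasawa (2026).

### 3.4 Optimality of the posterior and the number of components

The preceding bounds compare $B$ with $R$ up to a power of $\log n$ that grows with $p$. The next result allows a direct comparison. It does not use the Gaussian form of the kernel.

**Theorem 3.** *For $i=1,\dots,n$, let $\{\phi_\theta(i,\cdot):\theta\in\Theta\}$ be any jointly measurable family of probability densities. Let $R$ be the minimax risk under $d_n^2$ when the $y_i$ are independent with densities $\int\phi_\theta(i,\cdot)\,dF_0(\theta)$ and $F_0$ ranges over $\mathcal M(\Theta)$. Then every $F_0$ admits a finitely supported $F\in\mathcal M(\Theta)$ such that*
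$$
|F|+nd_n^2(f_F,f_0)\le C_0(1+nR),
$$
*where $C_0$ is an absolute constant.*

**Theorem 4.** *Assume A1–A3. Let $\Theta\subset\Theta_L$ be nonempty and compact, and put $R_*=R(X,\Theta)+1/n$. Then*
$$
B(X,\Theta)\le C\,\ell_n(nR_*)\,R_* .
$$
*Moreover, for every $F_0\in\mathcal M(\Theta)$,*
$$
\mathbb E\,\Pi\Big(K>C\,nR_*\,\frac{\ell_n(nR_*)}{\log n}\ \Big|\ y\Big)\le Ce^{-nR_*}.
$$

The factor $\ell_n(nR_*)$ is always at most $(\log n)^2$. It is $O(\log n)$ if $\lambda=1/n$, and also for fixed $\lambda$ if $nR_*$ grows at least like a power of $n$. In these two cases the threshold for $K$ is a constant multiple of $nR_*$.

The prior does not involve $\Theta$. The posterior therefore competes at once with estimators that know which coefficients are random, that the variances are equal, or where the true atoms lie. For $\Theta=\Theta_L$, the term $1/n$ in $R_*$ can be dropped by Theorem 2.

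## 4 Illustrative Designs

### 4.1 Least favorable and heavy-tailed designs

**Corollary 1.** *Fix $p$ and $q>2$.*

*(a) The supremum of $\kappa(X)$ over all designs of rank $p$ is of order $n^{p/(2p+1)}$.*

*(b) There are designs $X$ and $X'$ with the same $X^\top X$ and the same leverages such that $\kappa(X)\asymp n^{p/(2p+1)}$ and $\kappa(X')\asymp n^{1/(2p+1)}$.*

*(c) If the rows of $X$ are independent standard multivariate $t_q$ vectors, then $\kappa(X)$ is of order $n^{p/(2p+q-1)}$ in probability.*

*(d) If all entries of $X$ are independent $t_q$ variables, then $\kappa(X)=n^{1/(q+1)+o_P(1)}$.*

By Theorems 2 and 4, both $R(X,\Theta_L)$ and $B(X,\Theta_L)$ have the following orders, up to factors $n^{o(1)}$. For random designs the risks are conditional on $X$.

| Design | Squared Hellinger risk |
|---|---|
| All leverages $O(1/n)$ | $n^{-1}$ |
| Independent $t_q$ entries | $n^{-q/(q+1)}$ |
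| Multivariate $t_q$ rows | $n^{-(p+q-1)/(2p+q-1)}$ |
| Least favorable | $n^{-(p+1)/(2p+1)}$ |

The two $t_q$ designs have the same coordinate marginals and the same covariance matrix, so they lead to asymptotically the same $g$-prior. For $p\ge2$ their rates differ, and the posterior attains both.

### 4.2 A design on which the logarithm is lost

**Proposition 1.** *Let $p=1$. For each $n\ge n_0$ there are a design $X$ and a three-point set $\Theta\subset\Theta_1$ such that $R(X,\Theta)\le C/n$, while $B(X,\Theta)\ge c(\log n)/n$ for every prior satisfying A3.*

The covariate in this example indicates a category with about $\log n$ members. It follows that no factor $o(\log n)$ is possible in Theorem 4. In particular, that theorem is sharp for $\lambda=1/n$.

## 5 Concluding Remarks

The difficulty of estimating a regression mixture depends on the directions of the high-leverage points as well as on their leverages. The repulsive $g$-prior uses neither, yet its posterior is nearly minimax at every design. The bounds are uniform in $A$ and $g_0$, so the adaptation comes from the $g$-prior base and the random number of components, and the repulsive factor does not disturb it.

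Three questions remain. Theorem 2 does not determine the power of $\log n$ in the minimax risk. For fixed $\lambda$, we do not know whether the worst factor in Theorem 4 exceeds $\log n$. Finally, our constants depend on $p$, so the results do not cover growing dimension.

---

# Supplementary Material

## Notations

We identify a component with $\theta=(b,s)$ and write $\phi_\theta(i,y)=\phi(y;z_i^\top b,s)$. Under the base prior, $b\mid s\sim N(0,s\,\mathrm{Id})$.

Let $\mu$ be the product of counting measure on $\{1,\dots,n\}$ and the dominating measure for $y$, so that $\int\phi_\theta\,d\mu=n$. Put $\langle u,v\rangle=\int uv\,d\mu$, and let $\|\cdot\|$ be the $L^2(\mu)$ norm. We write
$$
H^2(f,f')=\|\sqrt f-\sqrt{f'}\|^2=nd_n^2(f,f')=\sum_iH_i^2(f,f'),
$$
where $H_i$ is the Hellinger distance at the $i$th design point. We set $0/0=0$.

For a positive operator $T$ of finite rank, let $\mathrm{df}(T)=\operatorname{tr}\{T(\mathrm{Id}+T)^{-1}\}$. For a finite family $u=(u_a)$ in $L^2(\mu)$, let $\mathrm{df}(u)=\mathrm{df}(\sum_au_a\otimes u_a)$. Equivalently,
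$$
\mathrm{df}(u)=\sum_j\frac{\sigma_j^2}{1+\sigma_j^2},
$$
where the $\sigma_j$ are the singular values of the map $(c_a)\mapsto\sum_ac_au_a$.

When approximating $F_0$, we may assume that it is finitely supported. Indeed, the mixture over the empirical measure of a sample from $F_0$ converges to $f_0$ in mean in $L^1(\mu)$. So some finitely supported $F_0'$ has $H^2(f_{F_0'},f_0)\le1$, and then $H^2(f_F,f_0)\le2H^2(f_F,f_{F_0'})+2$.

## S1 Preliminary Lemmas

This section applies to an arbitrary kernel. The first lemma combines Carathéodory's theorem with Maurey's sampling bound, which Li and Barron (1999) developed for mixtures. Rounding results of this kind are known (Bansal, 2019). We give a short proof of the form we need.

**Lemma S1.** *Let $\nu\in[0,\infty)^J$, let $v_1,\dots,v_J$ lie in a Hilbert space, and let $\Phi:\mathbb R^J\to\mathbb R^d$ be linear. Put $\tau=\sum_j\nu_j(1+\|v_j\|^2)$. There is $N\in[0,\infty)^J$ with at most $\tau+2d+2$ nonzero entries such that*
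$$
\Phi N=\Phi\nu,\qquad\Big\|\sum_j(N_j-\nu_j)v_j\Big\|^2\le2\tau .
$$

*Proof.* By splitting indices into identical copies, we may assume $\nu_j\le1$. Put $c_j=1+\|v_j\|^2$. Let $N$ minimize
$$
Q(N)=\Big\|\sum_j(N_j-\nu_j)v_j\Big\|^2-2\sum_jc_jN_j^2
$$
over $N\in[0,1]^J$ subject to $\Phi N=\Phi\nu$ and $\sum_jc_jN_j=\tau$. Since $Q(N)\le Q(\nu)\le0$ and $N_j^2\le N_j$, the norm bound holds. At most $\tau$ entries of $N$ equal one.

Let $E=\{j:0<N_j<1\}$, and suppose that $|E|\ge2d+2$. The Gram matrix of the vectors $v_j/\sqrt{c_j}$, $j\in E$, has trace less than $|E|$. So more than $|E|/2$ of its eigenvalues are below 2. The quadratic part of $Q$ is therefore negative definite on a subspace of $\mathbb R^E$ of dimension greater than $d+1$. This subspace contains a nonzero direction that preserves all $d+1$ constraints. The function $Q$ is strictly concave in that direction, which contradicts minimality. ∎

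For the next two lemmas, fix $F_0\in\mathcal M(\Theta)$ and a measurable $w:\Theta\to(0,2]$ such that $d\nu=dF_0/w$ is finite. Let $(\theta_a)$ be a Poisson process with intensity $\nu$, with points listed according to multiplicity. For a measurable family $\zeta$ with $0\le\zeta_\theta\le w(\theta)\phi_\theta$, put
$$
\bar\zeta=f_0+\sum_a\zeta_{\theta_a},\qquad u_a^\zeta=\zeta_{\theta_a}/\bar\zeta^{1/2},\qquad\mathcal D(\zeta)=\mathbb E\,\mathrm{df}(u^\zeta).
$$
When $\zeta_\theta=w(\theta)\phi_\theta$, we denote these by $\bar f$, $u_a$ and $\mathcal D$.

**Lemma S2.** *If $R$ is the minimax risk over $\mathcal M(\Theta)$, then $\mathcal D\le1+864\pi^2nR$.*

*Proof.* Fix a realization with $N\ge1$ points. Put $w_a=w(\theta_a)$, $W=\sum_aw_a$ and $\epsilon=1/\{6(1+W)\}$. For $v\in[-1,1]^N$, define
$$
f_v=f_0+\epsilon\sum_a(2+v_a)w_a(\phi_{\theta_a}-f_0).
$$
The total coefficient of $f_0$ lies in $[1/2,1]$. Hence $f_v$ belongs to the model and $\epsilon\bar f\le f_v\le\bar f$. Let $\Gamma$ be the Gram matrix of the functions $w_a(\phi_{\theta_a}-f_0)/\bar f^{1/2}$. The Fisher information of the whole sample satisfies $\mathcal I(v)\preceq\epsilon\Gamma$.

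Given an estimator $\hat f$, let $f_{\hat v}$ be the projection of $\min(\hat f,\bar f)$ onto the convex set $\{f_v\}$ in $L^2(\mu/\bar f)$. Then
$$
H^2(\hat f,f_v)\ge\int\frac{\{\min(\hat f,\bar f)-f_v\}^2}{4\bar f}\,d\mu\ge\frac{\epsilon^2}4(\hat v-v)^\top\Gamma(\hat v-v).
$$
Give $v$ the density $\prod_a\cos^2(\pi v_a/2)$, which vanishes on the boundary and has information matrix $\pi^2\mathrm{Id}$. The van Trees inequality (see Gill and Levit, 1995) states that
$$
\mathbb E(\hat v-v)(\hat v-v)^\top\succeq\{\mathbb E\,\mathcal I(v)+\pi^2\mathrm{Id}\}^{-1}.
$$
It follows that $nR\ge\epsilon^2\,\mathrm{df}(\Gamma)/(4\pi^2)$.

The linear maps that define $\mathrm{df}(u)$ and $\mathrm{df}(\Gamma)$ differ by rank at most one. Interlacing of singular values gives
$$
\mathrm{df}(u)\le1+\mathrm{df}(\Gamma)\le1+144\pi^2(1+W)^2nR,
$$
and the final bound is trivial for $N=0$. Lastly, $\mathbb E(1+W)^2=4+\int w\,dF_0\le6$. ∎

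**Lemma S3.** *For every measurable family of bounded functions $\psi_\theta$,*
$$
\mathcal D(\zeta)\ge\int\frac{\langle\psi_\theta,\zeta_\theta\rangle^2}{\langle\psi_\theta,\zeta_\theta\rangle^2+\int\langle\psi_\theta,\zeta_{\theta'}\rangle^2d\nu(\theta')+\langle\psi_\theta^2,2f_0+\zeta_\theta\rangle}\,d\nu(\theta).
$$

*Proof.* Put $T=\sum_au_a^\zeta\otimes u_a^\zeta$, so that $\mathrm{df}(u^\zeta)=\sum_a\langle u_a^\zeta,(\mathrm{Id}+T)^{-1}u_a^\zeta\rangle$. By Cauchy–Schwarz, the $a$th term is at least $\langle v,u_a^\zeta\rangle^2/\langle v,(\mathrm{Id}+T)v\rangle$ for any $v$. For $v=\psi_{\theta_a}\bar\zeta^{1/2}$, this ratio is
$$
\frac{\langle\psi_{\theta_a},\zeta_{\theta_a}\rangle^2}{\sum_{a'}\langle\psi_{\theta_a},\zeta_{\theta_{a'}}\rangle^2+\langle\psi_{\theta_a}^2,\bar\zeta\rangle}.
$$
By the Mecke formula (Last and Penrose, 2017), the expected sum over $a$ is the $\nu$-integral of the expected ratio at a point $\theta$ added to the process. Apply Jensen's inequality to the reciprocal of the denominator, and use $\int\zeta_{\theta'}\,d\nu(\theta')\le f_0$. ∎

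## S2 Proof of Theorem 1

We first control the repulsive factor. A polynomial lower bound for $Z_K$ appears in Proposition 3.1 of Hayashida and Sugasawa (2026). The following variant is uniform in $A$ and $g_0$.

**Lemma S4.** *There is a unit vector $v_*$ such that, for $K\ge2$ and $\Delta=\min_{k<k'}|v_*^\top(b_k-b_{k'})|$,*
$$
c\min(1,\Delta)^2\le h_K/Z_K\le CK^4(1+|b_1-b_2|^2).
$$

*Proof.* Write the quadratic form in the coordinates $b$. After rescaling $g_0$, its largest eigenvalue is one. Let $v_*$ be a corresponding unit eigenvector. Since $G(1)\min(1,t)\le G(t)\le G(1)\max(1,t)$,
$$
G(1)\min(1,\Delta)^2\le h_K\le G(1)(1+|b_1-b_2|^2).
$$
Under the base prior, each $v_*^\top(b_k-b_{k'})$ has density at most $C$. Thus $\Delta\ge cK^{-2}$ with probability at least $1/2$. Taking expectations gives $cG(1)K^{-4}\le Z_K\le CG(1)$. ∎

Let $\Lambda(F)=\prod_if_F(i,y_i)/f_0(i,y_i)$.

**Lemma S5.** *If $a(F_0)\le t\le3n$, then $\int\Lambda\,d\Pi\ge n^{-C_1t}$ with probability at least $1-3e^{-t}$.*

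*Proof.* Choose $F^*\in\mathcal M(\Theta_L)$ with $|F^*|+H^2(f_{F^*},f_0)\le2t$. We shall add one atom for each observation that $F^*$ fits badly.

Put $\rho_i=\{f_{F^*}(i,y_i)/f_0(i,y_i)\}^{1/2}$ and $E=\{i:\rho_i<1/2\}$. Then $\mathbb E(1-\rho_i)^2=H_i^2$ and $\mathbb E(1-\rho_i)=H_i^2/2$. The elementary inequality
$$
\min(2,1/\rho)\le1+(1-\rho)+2(1-\rho)^2
$$
gives $\mathbb E\prod_i\min(2,1/\rho_i)\le e^{5t}$. Also $\mathbb P(i\in E)\le4H_i^2$, so $\mathbb Ee^{|E|}\le e^{14t}$. By Markov's inequality and the Gaussian tail bound, with probability at least $1-3e^{-t}$ we have
$$
\prod_{i\notin E}\rho_i\ge e^{-6t},\qquad|E|\le15t,\qquad\max_i|y_i|\le n .
$$
Fix such a sample. For $i\in E$, let $\theta_i'$ maximize $\phi_\theta(i,y_i)$ over $\Theta_L$, so that $\phi_{\theta_i'}(i,y_i)\ge f_0(i,y_i)$. Define
$$
\tilde F=(1-|E|n^{-2})F^*+n^{-2}\sum_{i\in E}\delta_{\theta_i'}=\sum_{k=1}^K\tilde\omega_k\delta_{(\tilde b_k,\tilde s_k)}.
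$$
Then $K\le17t\le51n$ and $\Lambda(\tilde F)\ge(1-1/n)^nn^{-30t}e^{-12t}$.

Consider the mixtures with $K$ components that satisfy the following conditions for every $k$:

- $b_k$ lies in a cube of side $n^{-4}$ centered at $\tilde b_k$, with one edge parallel to $v_*$;
- $s_k\in S$ and $|s_k-\tilde s_k|\le n^{-4}$;
- $\omega_k\ge(1-1/n)\tilde\omega_k+1/(2nK)$.

On this set the gradient of $\log\phi_\theta(i,y_i)$ has norm at most $Cn^2$. Hence $\Lambda(F)\ge c\Lambda(\tilde F)$ there.

It remains to bound the prior mass of the set. The value $K$ has probability at least $e^{-\lambda_0}\lambda^K/K!\ge n^{-CK}$. The weights range over a copy of the simplex scaled by $1/(2n)$, on which the Dirichlet density is at least $n^{-CK}$. By A2, the base density of each atom is at least $n^{-C}$. A union bound over pairs shows that $\Delta\ge n^{-4}/(2K^2)$ on at least half of the product of the cubes. By Lemma S4, the prior mass is at least $n^{-CK}$. ∎

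*Proof of Theorem 1.* Put $\varrho=2+t/\lambda$ and $K_t=\lceil C_2t\log n/\log\varrho\rceil$, where $C_2=C_1+3e(2\lambda_0+1)$. Since $\log2\le\log\varrho\le3\log n$, we have $C_2t/3\le K_t\le n^2$ and $K_t\ge e\lambda\varrho$. Therefore
$$
\Pi(K>K_t)\le e^{\lambda_0}(e\lambda/K_t)^{K_t}\le e^{\lambda_0}n^{-C_2t}.
$$
Lemma S4 and the Gaussian tail bound give $\Pi(K\le K_t,\ \max_k|b_k|>n)\le CK_t^5e^{-cn^2}$. So the sieve $\mathcal S=\{K\le K_t,\ \max_k|b_k|\le n\}$ satisfies $\Pi(\mathcal S^c)\le Cn^{-C_2t}$. Let $\Omega$ be the event of Lemma S5. Then
$$
\mathbb E\,1_\Omega\Pi(\mathcal S^c\mid y)\le n^{C_1t}\,\Pi(\mathcal S^c)\le Ce^{-t}.
$$

On $\mathcal S$ we use the square-root argument of Walker (2004). A grid of mesh $n^{-5}$ in the weights and atoms divides $\mathcal S$ into at most $n^{CK_t}$ cells. Within a cell, the densities differ by at most $n^{-2}$ in $L^1$ at every design point, because $|z_i|\le\sqrt n$.

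Let $U=\{H^2(f_F,f_0)>C_3K_t\log n\}$. Let $\mathcal A$ be the intersection of a cell with $U$, assume $\Pi(\mathcal A)>0$, and pick $F'\in\mathcal A$. Under the prior conditioned on $\mathcal A$, let $q_i$ be the predictive density of $y_i$ given $y_1,\dots,y_{i-1}$. It is an average of densities from the cell, so it is within Hellinger distance $1/n$ of $f_{F'}(i,\cdot)$. Thus
$$
\int\sqrt{q_i\,f_0(i,\cdot)}\le1-\tfrac12H_i^2(f_{F'},f_0)+\tfrac1n .
$$
Successive conditioning gives $\mathbb E(\int_{\mathcal A}\Lambda\,d\Pi)^{1/2}\le e\,n^{-C_3K_t/2}$. A probability is at most its square root, so summing over cells yields
$$
\mathbb E\,1_\Omega\Pi(U\cap\mathcal S\mid y)\le e\,n^{C_1t/2+CK_t-C_3K_t/2}\le e^{-t}
$$
for large $C_3$. Since $K_t\log n\le Ct\ell_n(t)$, the first claim follows.

For the second claim, apply the first at every $t'\in[t,3n]$. Use $\ell_n(t')\le\ell_n(t)$ and $H^2\le2n$, and integrate the tail bound. ∎

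## S3 Proof of Theorem 2

### S3.1 Upper bound

Fix a partition in (1), and let $F_0$ have atoms $\theta_1,\dots,\theta_J$. On $I_1$ we match moments locally in frequency. Let $\xi_1,\dots,\xi_{V(I_1)}$ be the centers of a minimal cover, and put $T=(12\log n/\underline s)^{1/2}$. Let $\mathcal V$ be the span of the constant function and the real and imaginary parts of
$$
e^{\mathrm iT\xi_l^\top b}P(b,s),\qquad l\le V(I_1),
$$
where $P$ is a polynomial of degree at most $D=\lceil C'\log n\rceil$. Then $\dim\mathcal V\le1+CV(I_1)(\log n)^{p+1}$.

Suppose that $F\in\mathcal M(\Theta_L)$ has the same integrals as $F_0$ on $\mathcal V$. For $i\in I_1$ and $0\le u\le T$, write $uz_i=T\xi_l+\xi'$ with $|\xi'|\le T$. The characteristic function of $\phi_\theta(i,\cdot)$ at $u$ is
$$
e^{\mathrm iT\xi_l^\top b}\exp(\mathrm i\xi'^\top b-su^2/2).
$$
On $\Theta_L$, the last exponent has modulus at most $C\log n$. For large $C'$, the Taylor polynomial of degree $D$ approximates that exponential within $n^{-6}$.

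The characteristic functions of $f_F(i,\cdot)$ and $f_0(i,\cdot)$ therefore differ by at most $2n^{-6}$ for $|u|\le T$. They differ by at most $2e^{-\underline su^2/2}$ elsewhere. Fourier inversion gives $\sup_y|f_F(i,y)-f_0(i,y)|\le n^{-5}$. Both densities have mass at most $n^{-4}$ outside $[-n,n]$. Hence $\sum_{i\in I_1}H_i^2\le1$.

Now put $k=1+(L\sum_{i\in I_2}r_i)^{1/2}$. Apply Lemma S1 with
$$
\nu_j=kF_0\{\theta_j\},\qquad v_j=1\{i\in I_2\}\,\frac{\phi_{\theta_j}}{k\sqrt{f_0}},
$$
where $\Phi N$ lists the integrals of a basis of $\mathcal V$ against $\sum_jN_j\delta_{\theta_j}$. We have
$$
\sum_j\nu_j\|v_j\|^2\le\frac1k\sum_{i\in I_2}\int\sup_{\theta\in\Theta_L}\phi_\theta(i,y)\,dy\le\frac{CL}k\sum_{i\in I_2}r_i\le Ck .
$$
The resulting $F=k^{-1}\sum_jN_j\delta_{\theta_j}$ is a probability measure with at most $Ck+2\dim\mathcal V+2$ atoms. It agrees with $F_0$ on $\mathcal V$, and
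$$
\sum_{i\in I_2}H_i^2\le\Big\|\sum_j(N_j-\nu_j)v_j\Big\|^2\le Ck .
$$
Each index in $I_3$ contributes at most 2 to $H^2$. Thus $a(F_0)\le C\kappa(X)(\log n)^{p+1}$.

For $\lambda=1/n$ we have $\ell_n(t)\le\log n$. The upper bound on $R$ now follows from Theorem 1 and $R\le B$.

### S3.2 Lower bound

The plan is to find about $\kappa(X)$ separated frequencies that the design measures well. Tile $\mathbb R^p$ by half-open cubes of diameter one. Given $k>0$ and measurable $\gamma_i:[0,1]\to[0,1]$, define a measure on frequency space by
$$
\mathfrak m=\sum_i\frac{r_i}k\int_0^1\gamma_i(u)\,\delta_{uz_i}\,du .
$$
Let $m_i$ be the mass of the $i$th term, and put $m=\sum_im_i$.

**Lemma S6.** *Suppose that $k=\kappa(X)/(25^p+2)\ge2$. The $\gamma_i$ can be chosen so that $\mathfrak m(Q)\le1$ for every cube $Q$, $m_i\le1$ for every $i$, and $m\ge k/48$.*

*Proof.* Put $\tau_i=\min(1,k/r_i)$, and let $\mathfrak m_0$ be the measure given by $\gamma_i=1_{[0,\tau_i]}$. Now choose
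$$
\gamma_i(u)=\frac{1\{u\le\tau_i\}}{\max\{1,\mathfrak m_0(Q)\}},\qquad\text{where }uz_i\in Q .
$$
Then $\mathfrak m(Q)=\min\{1,\mathfrak m_0(Q)\}$ and $m_i\le1$. Suppose that $m<k/48$. We construct a partition whose value in (1) is less than $\kappa(X)$.

Let $\mathcal K$ be the set of points within distance one of more than $k$ of the $n$ segments $[0,\tau_iz_i]$. The unit neighborhood of each segment is convex and contains the origin. Hence $\xi\in\mathcal K$ implies $[0,\xi]\subset\mathcal K$. We need two further facts.

First, let $\xi\in\mathcal K$. Each segment within distance one of $\xi$ contributes at least $(r_i/k)\min(\tau_i,1/|z_i|)\ge1/k$ to the $\mathfrak m_0$-mass of the ball of radius 2 about $\xi$. That ball thus has $\mathfrak m_0$-mass at least one. Summing over the cubes that meet it, we find that the concentric ball of radius 3 has $\mathfrak m$-mass at least one. So any subset of $\mathcal K$ with pairwise distances greater than 6 has at most $m$ points. It follows that $\mathcal K$ is covered by at most $m$ balls of radius 6.

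Second, let $\xi\notin\mathcal K$. The cube containing $\xi$ meets at most $k$ segments. Each contributes at most $(r_i/k)\min(1,1/|z_i|)\le2/k$, so the cube has $\mathfrak m_0$-mass at most 2. Therefore $\gamma_i(u)\ge1/2$ whenever $u\le\tau_i$ and $uz_i\notin\mathcal K$.

Define
$$
I_1=\{i:\tau_iz_i/2\in\mathcal K\},\qquad I_2=\{i\notin I_1:r_i\le k\},\qquad I_3=\{i\notin I_1:r_i>k\}.
$$
If $i\notin I_1$, then $uz_i\notin\mathcal K$ for $\tau_i/2\le u\le\tau_i$. The second fact gives $m_i\ge\min(1,r_i/k)/4$. Hence $\sum_{i\in I_2}r_i\le4km\le k^2$ and $|I_3|\le4m\le k$.

If some $i\in I_1$ had $r_i>k$, then $\mathcal K$ would contain a segment of length $\tau_i|z_i|/2\ge(k-1)/2\ge k/4$. This is impossible, because the first fact bounds the length by $12m<k/4$. So $\tau_i=1$ for $i\in I_1$, and $\bigcup_{i\in I_1}[0,z_i]\subset2\mathcal K$. A ball of radius 12 is covered by $25^p$ unit balls, so $V(I_1)\le25^pm$.

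We obtain $\kappa(X)\le25^pm+2k<(25^p+2)k$, a contradiction. ∎

Fix $s_0\in S$, and first assume that Lemma S6 applies. Let $\varpi$ be a fixed smooth probability density on $\mathbb R^p$ supported in the unit ball. Take $F_0=\varpi(b)\,db\otimes\delta_{s_0}$. Then
$$
|\hat\varpi(\xi)|\le C(1+|\xi|)^{-p-1},\qquad f_0(i,y)\le C/r_i .
$$
The second bound holds because $z_i^\top b$ has density at most $C/|z_i|$ and the noise has bounded density.

We apply Lemma S3 with $w\equiv1/k$, $\zeta_\theta=\phi_\theta/k$ and, for $\theta=(b,s_0)$,
$$
\psi_\theta(i,y)=\frac{r_i}k\int_0^1\gamma_i(u)\,e^{s_0u^2/2}\cos\{u(y-z_i^\top b)\}\,du .
$$
For $\theta'=(b',s_0)$, we have $\langle\psi_\theta,\phi_{\theta'}\rangle=\int\cos\{\xi^\top(b'-b)\}\,d\mathfrak m(\xi)$. In particular, $\langle\psi_\theta,\zeta_\theta\rangle=m/k$. Since every cube has mass at most one,
$$
\int\langle\psi_\theta,\zeta_{\theta'}\rangle^2d\nu(\theta')
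\le\frac1k\int\Big|\int e^{\mathrm i\xi^\top(b'-b)}d\mathfrak m(\xi)\Big|^2\varpi(b')\,db'
\le\frac1k\iint|\hat\varpi(\xi-\xi')|\,d\mathfrak m(\xi)\,d\mathfrak m(\xi')\le\frac{Cm}k .
$$
Plancherel's identity and $\gamma_i^2\le\gamma_i$ give $\int\psi_\theta(i,y)^2dy\le Cr_im_i/k$. Hence $\langle\psi_\theta^2,f_0\rangle\le Cm/k$. Finally, $|\psi_\theta(i,y)|\le Cm_i$ and $m_i\le1$, so $\langle\psi_\theta^2,\zeta_\theta\rangle\le Cm/k$.

The measure $\nu$ has total mass $k$, and $m\ge k/48$. Lemma S3 therefore gives
$$
\mathcal D\ge k\,\frac{(m/k)^2}{(m/k)^2+Cm/k}\ge ck .
$$
By Lemma S2, $nR(X,\Theta_L)\ge c\kappa(X)$ once $\kappa(X)$ exceeds a constant.

For the remaining designs it suffices to show $nR\ge c$. Compare the point masses at $(0,s_0)$ and $(b,s_0)$, where $|b|=n^{-1/2}$. Since $\sum_i(z_i^\top b)^2=1$, they satisfy $H^2\ge c$, while the laws of the sample have Kullback–Leibler divergence $1/(2s_0)$. Le Cam's two-point bound completes the proof. ∎

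## S4 Proof of Theorem 3

Let $F_0$ have atoms $\theta_1,\dots,\theta_J$, and write $\phi_j=\phi_{\theta_j}$. We give each atom a weight at which it is just detectable against the others. The construction is a regularized and truncated analogue of Lewis weights (Cohen and Peng, 2015), and is related to leverage sampling for quadrature (Bach, 2017).

**Step 1: choice of weights.** For $w\in[1/n,2]^J$, put $\nu_j=F_0\{\theta_j\}/w_j$ and
$$
\zeta_j=\min(w_j\phi_j,f_0),\qquad e_j=w_j\phi_j-\zeta_j,\qquad m_j=\int e_j\,d\mu,
$$
$$
\chi_j=\zeta_j/\sqrt{f_0},\qquad T=\sum_j\nu_j\,\chi_j\otimes\chi_j,\qquad l_j=\langle\chi_j,(\mathrm{Id}+T)^{-1}\chi_j\rangle .
$$
The functions $l_j+m_j-1$ are continuous in $w$. If $w_j=1/n$, then $l_j\le\|\chi_j\|^2\le\int\zeta_j\,d\mu$, so $l_j+m_j\le nw_j=1$. If $w_j=2$, then $m_j\ge2n-n\ge1$.

The Poincaré–Miranda theorem states that continuous functions on a box have a common zero if the $j$th is nonpositive on the lower $j$th face and nonnegative on the upper one. We may therefore fix $w$ with $l_j+m_j=1$ for all $j$. Put $k=\sum_j\nu_j$. Then
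$$
k=\sum_j\nu_jl_j+\sum_j\nu_jm_j=\mathrm{df}(T)+\sum_j\nu_jm_j .\tag{S1}
$$

**Step 2: approximation with $O(k+1)$ atoms.** Let $P$ project onto the eigenvectors of $T$ with eigenvalue greater than one. By (S1), $P$ has rank at most $2k$, and the other eigenvalues sum to at most $2k$. Apply Lemma S1 with
$$
v_j=(\mathrm{Id}-P)\chi_j,\qquad\Phi N=\Big(\sum_jN_jP\chi_j,\ \sum_jN_jw_j,\ \sum_jN_jm_j\Big).
$$
Here $\tau\le3k$ and $d\le2k+2$. We obtain a probability measure $F=\sum_jN_jw_j\delta_{\theta_j}$ with at most $7k+6$ atoms, and $\|\sum_j(N_j-\nu_j)\chi_j\|^2\le6k$.

We have $f_F=\sum_jN_j(\zeta_j+e_j)$ and $f_0=\sum_j\nu_j(\zeta_j+e_j)$. For the intermediate function $f'=\sum_jN_j\zeta_j+\sum_j\nu_je_j$,
$$
H^2(f_F,f')\le\int|f_F-f'|\,d\mu\le2\sum_j\nu_jm_j\le2k,\qquad
H^2(f',f_0)\le\int\frac{(f'-f_0)^2}{f_0}\,d\mu\le6k .
$$
Hence
$$
|F|+H^2(f_F,f_0)\le23k+6 .\tag{S2}
$$

It remains to bound $k$ by the minimax risk. We use the Poisson process of Section S1 with the weights $w_j$, and bound the two sums in (S1) by multiples of $\mathcal D$.

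**Step 3: the excess masses.** Let $\psi_j=1\{w_j\phi_j>f_0\}$ and $M_j=\langle\psi_j,w_j\phi_j\rangle$. Then $M_j\ge m_j$ and $\langle\psi_j,f_0\rangle\le M_j$. For every $j'$,
$$
\langle\psi_j,w_{j'}\phi_{j'}\rangle\le\langle\psi_j,f_0\rangle+m_{j'}\le M_j+1 .
$$
Since $\sum_{j'}\nu_{j'}w_{j'}\phi_{j'}=f_0$, this gives $\sum_{j'}\nu_{j'}\langle\psi_j,w_{j'}\phi_{j'}\rangle^2\le(M_j+1)M_j$. Lemma S3, applied to the untruncated family, yields
$$
\mathcal D\ge\sum_j\nu_j\frac{M_j}{2M_j+4}\ge\frac16\sum_j\nu_jm_j .\tag{S3}
$$

**Step 4: the truncated parts.** Now take $\psi_j=\{(\mathrm{Id}+T)^{-1}\chi_j\}/\sqrt{f_0}$. It is bounded, because it is a linear combination of the functions $\zeta_{j'}/f_0$. We have $\langle\psi_j,\zeta_j\rangle=l_j$. Since $\zeta_j\le f_0$,
$$
\sum_{j'}\nu_{j'}\langle\psi_j,\zeta_{j'}\rangle^2+\langle\psi_j^2,2f_0+\zeta_j\rangle\le3l_j .
$$
Lemma S3 and $l_j\le1$ give
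$$
\mathcal D(\zeta)\ge\frac14\sum_j\nu_jl_j .\tag{S4}
$$

To compare $\mathcal D(\zeta)$ with $\mathcal D$, index $\zeta$, $e$ and $m$ by the Poisson points, and put $\bar e=\sum_ae_a=\bar f-\bar\zeta$. Then
$$
u_a-u_a^\zeta=e_a\bar f^{-1/2}-\zeta_a(\bar\zeta^{-1/2}-\bar f^{-1/2})
$$
is a difference of nonnegative functions. Therefore, pointwise,
$$
\sum_a(u_a-u_a^\zeta)^2\le\frac{\bar e^2}{\bar f}+\frac{\bar\zeta}{\bar f}(\bar f^{1/2}-\bar\zeta^{1/2})^2\le2\bar e .
$$
Mirsky's inequality bounds the Euclidean distance between two ordered lists of singular values by the Hilbert–Schmidt distance between the operators. As $x/\sqrt{1+x^2}$ is 1-Lipschitz, it follows that
$$
\mathrm{df}(u^\zeta)\le2\,\mathrm{df}(u)+2\sum_a\|u_a-u_a^\zeta\|^2\le2\,\mathrm{df}(u)+4\sum_am_a .
$$
Taking expectations and using (S3), we get $\mathcal D(\zeta)\le26\mathcal D$.

By (S1), (S3) and (S4), $k\le104\mathcal D+6\mathcal D=110\mathcal D$. Lemma S2 and (S2) complete the proof. ∎

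## S5 Proof of Theorem 4

We may assume $C_0\ge1$. Put $t=\min(C_0nR_*,3n)$. Theorem 3 gives $a(F_0)\le t$ for every $F_0\in\mathcal M(\Theta)$. Since $R\le2$, we also have $t\ge nR_*$, and so $\ell_n(t)\le\ell_n(nR_*)$. Both claims follow from Theorem 1. ∎

## S6 Proof of Corollary 1

Applying a linear map with singular values in $[c,C]$ to all the $z_i$ changes (1) by at most a constant factor. We may therefore compute with the $x_i$ whenever the eigenvalues of $X^\top X/n$ lie between positive constants. In (c) and (d) this holds with probability tending to one, by the law of large numbers. Constants in this section may depend on $q$.

**Lemma S7.** *Suppose that the vectors used in (1) include $m$ disjoint groups, each with at least $h$ vectors of norm at least $\rho\ge1$. Suppose that unit directions from different groups are at distance at least $5/\rho$. Then $\kappa\ge c\min\{m\rho,(mh\rho)^{1/2},mh\}$.*

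*Proof.* If $I_1$ meets at least $m/2$ groups, choose one of its vectors from each such group. The parts of their segments between radii $\rho/2$ and $\rho$ are more than 2 apart, and each needs at least $\rho/4$ unit balls. Thus $V(I_1)\ge m\rho/8$. Otherwise, one of $I_2$ and $I_3$ contains at least $mh/4$ vectors of norm at least $\rho$. ∎

**Parts (a) and (b).** Put $\rho=n^{1/(2p+1)}$. For any design, take $I_1=\{i:|z_i|\le\rho\}$ and let $I_2$ be its complement. Then $V(I_1)\le C\rho^p$ and
$$
\sum_{i\in I_2}r_i\le\frac2\rho\sum_i|z_i|^2=2p\rho^{2p}.
$$
Hence $\kappa\le C\rho^p$.

For the converse, choose $m\asymp\rho^{p-1}$ unit vectors at mutual distance at least $5/\rho$, and complete each to an orthonormal basis. Let $X$ contain $h=\lceil\rho^p\rceil$ copies of each basis multiplied by $\rho$. This uses $pmh=o(n)$ rows. Fill the other rows with copies of the standard basis and fewer than $p$ zero vectors. Then $X^\top X/n$ is a multiple of the identity, with multiplier between positive constants. Lemma S7 gives $\kappa(X)\ge c\rho^p$.

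To obtain $X'$, replace each of the $m$ bases by the standard basis. This preserves $X^\top X$ and every leverage. The segments now lie on the coordinate axes, so $\kappa(X')\le C\rho$. Lemma S7 with one group gives the reverse inequality.

**Part (c).** Put $\rho=n^{1/(2p+q-1)}$. Take $I_1=\{i:|x_i|\le\rho\}$ and let $I_2$ be its complement. Since $\mathbb P(|x_i|>t)\asymp t^{-q}$ for $t\ge1$, we have $\mathbb E\sum_{i\in I_2}r_i\le Cn\rho^{1-q}=C\rho^{2p}$. Thus $\kappa=O_P(\rho^p)$.

Conversely, choose $m\asymp\rho^{p-1}$ spherical caps of radius $1/\rho$ whose centers are at least $7/\rho$ apart. For each cap, the number of rows with direction in the cap and norm at least $\rho$ is binomial with mean at least $cn\rho^{1-p-q}=c\rho^p$. By Chernoff's inequality and a union bound, all these counts exceed half their means with probability tending to one. Lemma S7 gives $\kappa\ge c\rho^p$.

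**Part (d).** Put $\rho=n^{1/(q+1)}$ and $P(x)=\prod_j(1+|x_j|)\ge1+|x|$. Take $I_1=\{i:P(x_i)\le\rho\}$ and let $I_2$ be its complement. The set $\{P\le\rho\}$ is star-shaped about the origin. At most $\rho(1+\log\rho)^{p-1}$ positive integer $p$-tuples have product at most $\rho$. Counting lattice cubes therefore gives $V(I_1)\le C\rho(\log n)^{p-1}$.

For every small $\epsilon>0$, we have $\mathbb EP(x_i)^{q-\epsilon}<\infty$. So $\mathbb E\sum_{i\in I_2}r_i\le C_\epsilon n\rho^{1-q+\epsilon}=C_\epsilon\rho^{2+\epsilon}$, and $\kappa\le\rho^{1+o_P(1)}$.

With probability tending to one, at least $cn\rho^{-q}=c\rho$ rows have norm at least $\rho$. Lemma S7 with one group gives $\kappa\ge c\rho$. ∎

## S7 Proof of Proposition 1

Let $m=\lceil\delta\log n\rceil$, where $\delta>0$ is chosen below. Put $x_i=1$ for $i\le m$ and $x_i=0$ otherwise, so that $b=(m/n)^{1/2}\beta$. Let $\Theta$ consist of the three components with $\beta\in\{-1,0,1\}$ and variance $s_0\in S$.

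Over $\mathcal M(\Theta)$, the density is known for $i>m$. The three weights are affine functions of the first two moments of $y_1$. Sample moments, followed by projection onto the simplex, estimate them with mean squared error $C/m$. Moreover, $H_1^2\le C|\omega-\omega'|^2$ for any two weight vectors, because one weight is at least $1/3$ and the three normal densities have finite pairwise $\chi^2$ divergences. Thus $nR(X,\Theta)\le C$.

Now let $F_0$ be uniform on $\Theta$. The set $\mathcal A=\{K=1,\ |\beta|\le1,\ |s-s_0|\le n^{-1/2}\}$ has prior mass at least $c/n$. On $\mathcal A$, both the mean and the variance of $-\log\Lambda$ are at most $C_4m$, where $C_4$ does not depend on $\delta$. By Jensen's and Chebyshev's inequalities, $\int\Lambda\,d\Pi\ge(c/n)e^{-2C_4m}$ with probability tending to one. For $\delta=1/(8C_4)$, this bound is at least $cn^{-5/4}$.

Let $U$ be the event that at least three atoms satisfy $|\beta|\le\log n$. By Lemma S4 and a union bound over triples,
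$$
\Pi(U)\le C\,\mathbb E_\Pi(K^7)\,\{(m/n)^{1/2}\log n\}^3=n^{-3/2+o(1)}.
$$
Hence $\mathbb E\,\Pi(U\mid y)\to0$, uniformly over priors satisfying A3.

Finally, $H_1^2(f_F,f_0)\ge c$ on $U^c$ for all large $n$. Otherwise, along a subsequence, such mixtures would converge to $f_0(1,\cdot)$ in $L^1$. By tightness, the total weight on $|\beta|>\log n$ would vanish. Along a further subsequence, each of the at most two remaining atoms would converge or lose its weight. Then $f_0(1,\cdot)$ would be a mixture of at most two normal densities, contradicting the identifiability of finite normal mixtures (Teicher, 1963).

Since $H^2\ge mH_1^2$, we conclude that $nB(X,\Theta)\ge cm\ge c\log n$. ∎
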